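# Sharp Smoothed Complexity of Cubic Newton and Gauss–Newton under Radial Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortild and Cartis bounded the expected iteration counts of Gradient Descent, Cubic Regularized Newton and Gauss–Newton on a smooth radially monotone function, after adding a Wishart quadratic of size $\sigma^2$ centred at the minimizer. With the other parameters fixed, their bounds grow like $\sigma^{-4}$, $\sigma^{-3}$ and $\sigma^{-6}$ as $\sigma\to0$. We prove that, for small fixed accuracy, both Newton-type exponents are attained, whereas a short argument lowers the first bound to $\sigma^{-2}\log(1/\sigma)$.

For Cubic Regularized Newton with fixed weight, we determine the smoothed complexity up to constants in terms of the smoothness constants, the expected initial gap and the accuracy, once the normalized gradient Lipschitz constant and gap are at least one and the normalized accuracy is at most $1/4$. There are four regimes. The known bound is sharp in one and can be lowered in the other three. For fixed-step Gauss–Newton, the known bound is sharp when the perturbation and the accuracy are small; these examples use nonzero, oscillating residuals. Our hard instances exist in every dimension $n\ge13$.

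## 1 Introduction

Upper bounds on the number $\mathbb K^\varepsilon(f)$ of iterations needed to reach accuracy $\varepsilon$ rank methods correctly only if they are attained. Showing this in a smoothed analysis requires an instance that is fixed first and stays hard after a random perturbation. We construct such instances for two Newton-type methods.

**Smoothed Complexity.** Following Spielman and Teng (2004) and Menon and Trogdon (2016), Cortild and Cartis (2026) study $\sup_f\mathbb E_W[\mathbb K^\varepsilon(f_W)]$, where $W$ is a Wishart matrix. With the centre of the perturbation moved to the origin,
$$f_W(x)=f(x)+\tfrac{\sigma^2}{2}x^TWx .$$
Their nonconvex results concern *radially monotone* functions, those with $x^T\nabla f(x)\ge0$ for all $x$. They show that $f_W$ is gradient dominated and then apply worst-case rates. Each resulting bound exceeds its convex counterpart by a power of $1+L/\sigma^2$, where $L$ is the Lipschitz constant of $\nabla f$. We ask which of these losses are real.

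**Lower Bounds without Convexity.** The perturbed objective satisfies the restricted secant inequality of Zhang and Yin (2013). Guille-Escuret et al. (2022) prove a first-order lower bound quadratic in the condition number under this inequality, with smoothness weakened to a growth bound on the gradient. Yue et al. (2023) give first-order lower bounds under gradient domination. Yudin and Gasnikov (2026) give lower bounds for Gauss–Newton methods on nonlinear systems. These results concern unperturbed problems in other classes.

**Slow Examples.** Cartis et al. (2010) slow down regularized Newton methods on general nonconvex functions by interpolating along prescribed iterates, and Toint (2024) shows that such examples are not isolated. Zhou et al. (2026) and Ou et al. (2027) build long descending channels in fixed dimension for first-order lower bounds. Radial monotonicity adds an obstacle absent from these works: the negative gradient of $f_W$ has a component towards the minimizer at every other point.

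### 1.1 Contribution and Motivation

Let $L_H$ be the Lipschitz constant of the Hessian, $\bar\gamma$ a bound on the residual Jacobian, and $\bar\Delta$ a bound on the expected initial gap. Put
$$\kappa=\frac{L}{\sigma^2},\qquad \kappa_J=\frac{\bar\gamma^2}{\sigma^2},\qquad A=\frac{L_H^2\bar\Delta}{\sigma^6},\qquad \hat\varepsilon=\frac{L_H^2\varepsilon}{\sigma^6},\tag{1}$$
$$\Psi(A,\kappa)=\min\left\{A^{1/2},\ \kappa^{3/4}A^{1/4},\ \kappa^2+A^{1/4}\log^{3/4}(2\kappa)\right\}.$$
Our suprema range over the function and the starting point, both chosen before $W$. In the proportional growth regime of Section 2, we prove the following.

- For Cubic Regularized Newton with weight $L_H$ (Section 3.2), the smoothed complexity is $\Theta_d(\Psi(A,\kappa)+\log\log(1/\hat\varepsilon))$ whenever $A,\kappa\ge1$ and $\hat\varepsilon\le1/4$. The bound of Cortild and Cartis corresponds to the middle term of $\Psi$.
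- For Gauss–Newton with their step-size (Section 3.3), it is $\Theta_d(\kappa^2\kappa_J\log(1/\varepsilon))$ whenever $\kappa,\kappa_J$ exceed an absolute constant and $\varepsilon\le1/4$. Under the same conditions, unit steps and Armijo backtracking have smoothed complexity $\Omega(\min\{\kappa,\kappa_J\}\kappa_J\log(1/\varepsilon))$.
- As a benchmark, Gradient Descent (Section 3.1) needs only $\mathcal O_d(\kappa\log(2\kappa/\varepsilon))$ expected iterations for $\kappa\ge1$, compared with their $\mathcal O_d(\kappa^2\log(1/\varepsilon))$.

**Motivation.** For small $\sigma$, the earlier bounds place Cubic Regularized Newton ahead of Gradient Descent. Our results reverse this order.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\mathcal O,\Omega,\Theta,\asymp$ hide absolute constants, and a subscript $d$ allows dependence on $d$. For a function of class $C^{j-1}$ with $j\ge1$, $\|\nabla^jg\|_\infty$ is the Lipschitz constant of $\nabla^{j-1}g$.

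## 2 Random Matrix and Extension Preliminaries

Let $W=\frac1mGG^T$, where $G$ is an $n\times m$ standard Gaussian matrix and $n/m\to d\in(0,1)$ from below. "For large $n$" refers to a threshold independent of the optimization problem and of $\sigma$. Define
$$\mathcal W=\{W:0\prec W\preceq16I\},\qquad Z=\max\{1,\lambda_{\max}(W)\}\cdot\max\{1,\lambda_{\min}(W)^{-1}\}.$$

**Lemma 2.1 (Spectral Bounds).** *If $m\ge n$, then $\mathbb P(W\in\mathcal W)\ge1/2$. For large $n$, $\mathbb E[Z^2]=\mathcal O_d(1)$.*

*Proof.* The first claim follows from Markov's inequality and $\mathbb E\|G\|\le\sqrt m+\sqrt n$ (Davidson and Szarek, 2001). Every fixed moment of $\lambda_{\max}(W)$ and $\lambda_{\min}(W)^{-1}$ is $\mathcal O_d(1)$ for large $n$ (Cortild and Cartis, 2026, Theorem 2.1). Cauchy–Schwarz gives the second claim. ∎

Our instances are slow for *every* $W\in\mathcal W$. The two main ones use a long curve in a small ball, along which a function changes substantially while its gradient stays bounded.

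**Lemma 2.2 (Slow Curve).** *Let $1\le\Lambda\le R$. There are $N\asymp\Lambda R^2$ and a smooth, unit-speed, $2\pi N$-periodic curve $\Gamma:\mathbb R\to\mathbb R^{12}$ with*
$$\|\Gamma\|\le CR,\qquad\|\Gamma''\|\le C,\qquad\|\Gamma(s)-\Gamma(s')\|\ge c\min\{|s-s'|,1\}\quad\text{for }|s-s'|\le\pi N .$$
*For each smooth $2\pi$-periodic $\varphi$, there is $g_\varphi\in C^2(\mathbb R^{12})$ such that*
$$g_\varphi(\Gamma(s))=N\varphi(s/N),\qquad\nabla g_\varphi(\Gamma(s))=\varphi'(s/N)\Gamma'(s),\qquad\|\nabla^2g_\varphi(\Gamma(s))\|\le C_\varphi,$$
$$\|\nabla^jg_\varphi\|_\infty\le C_\varphi\Lambda R^{2-j}\quad(j=0,1,2),\qquad\|\nabla^3g_\varphi\|_\infty\le C_\varphi ,$$
*where $C_\varphi$ depends only on $\varphi$.*

We use three fixed choices of $\varphi$, so $C_\varphi$ is absolute. The proof is in Appendix A.1. It is a quantitative version of the example of Whitney (1935), using the lacunary construction of Assouad (1983). Ríos-Zertuche (2020) previously drew on Whitney's example to study the subgradient method.

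## 3 Smoothed Analysis Results

An $L$-smooth function $h$ satisfies the *restricted secant inequality* with parameter $\mu>0$ if
$$x^T\nabla h(x)\ge\mu\|x\|^2\quad\text{for all }x.\tag{2}$$
The origin is then its minimizer, and integration along rays gives
$$\tfrac\mu2\|x\|^2\le h(x)-h(0)\le\tfrac L2\|x\|^2.\tag{3}$$
If $f$ is radially monotone and $L$-smooth, then $f_W$ satisfies these conditions with $\mu_\sigma=\sigma^2\lambda_{\min}(W)$ and $L_\sigma=L+\sigma^2\lambda_{\max}(W)$. For $\kappa\ge1$, we have $L_\sigma/\mu_\sigma\le2\kappa Z$.

### 3.1 Gradient Descent under Radial Monotonicity

On an $L$-smooth $h$, the method is
$$x_{k+1}=x_k-\tfrac1L\nabla h(x_k).\tag{GD}$$
Let $\mathbb K^\varepsilon_{\rm GD}(h)$ be the first $k$ with $h(x_k)-h(0)\le\varepsilon(h(x_0)-h(0))$.

**Theorem 3.1 (Worst-Case and Smoothed Complexity of (GD)).** *If $h$ is $L$-smooth and satisfies (2), then*
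$$h(x_k)-h(0)\le\frac L\mu\left(1-\frac\mu L\right)^k(h(x_0)-h(0)).$$
*Consequently, for radially monotone $L$-smooth $f$, $\kappa\ge1$, $\varepsilon\in(0,1)$ and large $n$, step-size $1/L_\sigma$ gives $\mathbb E_W[\mathbb K^\varepsilon_{\rm GD}(f_W)]=\mathcal O_d(\kappa\log(2\kappa/\varepsilon))$.*

*Proof.* Let $V(x)=\|x\|^2+\frac2L(h(x)-h(0))$. By (2) and the descent lemma,
$$\|x_{k+1}\|^2\le\left(1-\tfrac{2\mu}L\right)\|x_k\|^2+\tfrac1{L^2}\|\nabla h(x_k)\|^2,\qquad\tfrac2L(h(x_{k+1})-h(x_k))\le-\tfrac1{L^2}\|\nabla h(x_k)\|^2 .$$
Adding these and using $V(x)\le2\|x\|^2$ gives $V(x_{k+1})\le(1-\mu/L)V(x_k)$. By (3), $\frac4L(h-h(0))\le V\le\frac4\mu(h-h(0))$, which proves the first claim. Hence $\mathbb K^\varepsilon_{\rm GD}(f_W)\le1+2\kappa Z\log(2\kappa Z/\varepsilon)$, and Lemma 2.1 applies. ∎

**Discussion.** Potentials combining distance and function value are standard under strong convexity (d'Aspremont et al., 2021). We only observe that this one needs nothing beyond (2) and smoothness. The second power of $\kappa$ is thus a cost of passing through gradient domination. The next two sections show that the same repair is impossible for Newton-type steps.

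### 3.2 Cubic Regularized Newton Method under Radial Monotonicity

The method of Nesterov and Polyak (2006) sets $x_{k+1}=x_k+s_k$, where
$$s_k\in\operatorname*{argmin}_s\left\{\nabla h(x_k)^Ts+\tfrac12s^T\nabla^2h(x_k)s+\tfrac{L_H}6\|s\|^3\right\}.\tag{CNM}$$
Every such step satisfies
$$\nabla h(x_k)+\nabla^2h(x_k)s_k+\tfrac{L_H}2\|s_k\|s_k=0.\tag{4}$$
Here $\mathbb K^\varepsilon_{\rm CNM}(h)$ is the first $k$ with $h(x_k)-h(0)\le\varepsilon$.

Let $\mathcal F$ consist of the pairs $(f,x_0)$ for which $f$ is radially monotone and $L$-smooth, has $L_H$-Lipschitz Hessian, and satisfies
$$\mathbb E_W[f_W(x_0)-\min f_W]=f(x_0)-f(0)+\tfrac{\sigma^2}2\|x_0\|^2\le\bar\Delta .$$
Replacing $h$ by $a\,h(\cdot/b)$, and rescaling the parameters accordingly, dilates the iterates by $b$ and preserves $\kappa,A,\hat\varepsilon$. We may therefore normalize $\sigma$ together with either $L_H$ or $\bar\Delta$.

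We begin with a deterministic upper bound, proved in Appendix A.2.

**Theorem 3.2 (Worst-Case Complexity of (CNM)).** *Let $h$ be $L$-smooth, have $L_H$-Lipschitz Hessian and satisfy (2). Let $\kappa,A\ge1$ and $\hat\varepsilon\in(0,1/4]$ be any numbers with*
$$L\le\kappa\mu,\qquad L_H^2(h(x_0)-h(0))\le A\mu^3,\qquad L_H^2\varepsilon\ge\hat\varepsilon\mu^3 .$$
*Then $\mathbb K^\varepsilon_{\rm CNM}(h)\le C\left(\Psi(A,\kappa)+\log\log(1/\hat\varepsilon)\right)$.*

The lower bound uses two constructions, given in Appendices A.3 and A.4. In the first, the iterates travel a long way at an almost constant distance from the minimizer.

**Proposition 3.3 (Circling Instance).** *There is an absolute constant $C_0$ with the following property. For $n\ge13$, $\sigma,L_H>0$ and $1\le\Lambda\le R$, there are a radially monotone $f$ with $L_H$-Lipschitz Hessian and a point $x_0$ such that*
$$\|\nabla^2f\|_\infty\le C_0\sigma^2\Lambda R,\qquad\|x_0\|\le\frac{C_0\sigma^2R^2}{L_H},\qquad f(x_0)-f(0)+\frac{\sigma^2}2\|x_0\|^2\le\frac{C_0\sigma^6\Lambda R^5}{L_H^2},$$
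*and $\mathbb K^\varepsilon_{\rm CNM}(f_W)\ge\Lambda R^2$ for all $W\in\mathcal W$ and $\varepsilon\le\sigma^6\Lambda R^5/L_H^2$.*

**Proposition 3.4 (Spiralling Instance).** *In the notation (1), let $n\ge2$, $\kappa\ge C$, $A\ge\kappa^7$ and $\hat\varepsilon\le1/4$. There is $(f,x_0)\in\mathcal F$ with $\mathbb K^\varepsilon_{\rm CNM}(f_W)\ge cA^{1/4}\log^{3/4}\kappa$ for all $W\in\mathcal W$.*

**Theorem 3.5 (Smoothed Complexity of (CNM)).** *In the notation (1), let $A,\kappa\ge1$ and $\hat\varepsilon\in(0,1/4]$. For large $n$,*
$$\sup_{(f,x_0)\in\mathcal F}\mathbb E_W[\mathbb K^\varepsilon_{\rm CNM}(f_W)]=\Theta_d\left(\Psi(A,\kappa)+\log\log\frac1{\hat\varepsilon}\right).$$
*The lower bound holds with an absolute constant for all $m\ge n\ge13$.*

*Proof.* **Upper Bound.** Apply Theorem 3.2 to $f_W$ with the numbers $2\kappa Z$, $AZ^3$ and $\hat\varepsilon/Z^3$. This multiplies the claimed expression by at most $CZ^2$, and Lemma 2.1 concludes.

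**Lower Bound.** By Lemma 2.1, it suffices to find instances that are slow throughout $\mathcal W$.

First normalize $\sigma=L_H=1$, and take $f=\frac12\|x\|^2$ and $\|x_0\|^2=A$. Write $H=I+W$, $r_k=\|x_k\|$ and $a_k=\|s_k\|$. Equation (4) reads
$$\left(H+\tfrac{a_k}2I\right)s_k=-Hx_k,\qquad\text{equivalently}\qquad Hx_{k+1}=-\tfrac{a_k}2s_k .$$
Thus $a_k^2\le34\min\{r_k,r_{k+1}\}$. Since $r_k-r_{k+1}\le a_k$, we obtain
$$\sqrt{r_{k+1}}\ge\sqrt{r_k}-6,\qquad r_{k+1}\ge\min\{r_k/2,\ r_k^2/136\}.$$
Hence $\sqrt{r_k}\ge A^{1/4}-6k$ and $r_k\ge136^{1-2^k}$. Termination requires $r_k^2\le2\hat\varepsilon$, and in particular $k\ge1$. This instance therefore needs at least
$$c\left(A^{1/4}+\log\log(1/\hat\varepsilon)\right)\tag{5}$$
iterations. This proves the theorem when $A$ or $\kappa$ is bounded by an absolute constant.

Otherwise, set $A'=A/C_0\ge1$ and $\kappa'=\kappa/C_0\ge1$. Apply Proposition 3.3 with the following parameters.

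| Range | $R$ | $\Lambda$ | $\Lambda R^2$ |
|---|---|---|---|
| $A'\le\kappa'^3$ | $A'^{1/6}$ | $R$ | $A'^{1/2}$ |
| $\kappa'^3\le A'\le\kappa'^5$ | $(A'/\kappa')^{1/4}$ | $\kappa'/R$ | $\kappa'^{3/4}A'^{1/4}$ |
| $\kappa'^5\le A'$ | $\kappa'$ | $1$ | $\kappa'^2$ |

In each row, $1\le\Lambda\le R$, $\Lambda R\le\kappa'$ and $\Lambda R^5\le A'$. The instance thus belongs to $\mathcal F$ and needs at least $c\Psi_0$ iterations, where $\Psi_0=\min\{A^{1/2},\kappa^{3/4}A^{1/4},\kappa^2\}$.

If $A\le\kappa^7$, then $\Psi\le C\Psi_0$. If $A\ge\kappa^7$, use $\Psi\le\Psi_0+A^{1/4}\log^{3/4}(2\kappa)$ and Proposition 3.4. The largest of these lower bounds and (5) is at least a third of their sum. ∎

The comparison with Gradient Descent also holds in the original parametrization, which bounds the gap and the distance separately.

**Corollary 3.6 (Small Perturbations).** *Fix $L,L_H,\Delta,D>0$, a large $n$, and an absolute accuracy $\varepsilon>0$ small enough in terms of $L,L_H,\Delta,D$. Consider radially monotone $L$-smooth $f$ with $L_H$-Lipschitz Hessian, and starting points with $f(x_0)-f(0)\le\Delta$ and $\|x_0\|\le D$. As $\sigma\to0$, the smoothed complexity of (CNM) has order exactly $\sigma^{-3}$, while that of (GD) has order at most $\sigma^{-2}\log(1/\sigma)$. The constants depend on $d,L,L_H,\Delta,D,\varepsilon$.*

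*Proof.* Let $b=\min\{L/C_0,\ L_HD/C_0,\ (L_H^2\Delta/C_0)^{1/3}\}$ and $\varepsilon\le b^3/L_H^2$. Proposition 3.3 with $\Lambda=R=\sqrt b/\sigma$ gives $b^{3/2}\sigma^{-3}$ iterations on $\mathcal W$. For the upper bound, apply Theorem 3.5 with $\bar\Delta=\Delta+\sigma^2D^2/2$ and the smaller accuracy $\sigma^6/(4L_H^2)$. For (GD), apply the first claim of Theorem 3.1 with initial gap at most $Z\bar\Delta$, and take expectations. ∎

**Discussion.** The four regimes of $\Psi$ meet at $A\asymp\kappa^3$, $A\asymp\kappa^5$ and $A\asymp\kappa^8/\log^3(2\kappa)$. The bound $\kappa^{3/4}A^{1/4}$ has the right order between the first two thresholds.

The mechanism is visible in (4). The radial part of a cubic step involves $x_k^T\nabla^2h(x_k)s_k$, whose sign is not controlled by (2). In the circling instance this term cancels the inward pull of the gradient, although the Hessian is positive definite at each of the slow iterates.

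### 3.3 Gauss–Newton Method under Radial Monotonicity

Let $\mathcal G$ consist of the pairs $(r,x_0)$ for which $r$ is a $C^1$ residual with finitely many components, $f=\frac12\|r\|^2$ is radially monotone and $L$-smooth, and the Jacobian satisfies $J^TJ\preceq\bar\gamma^2I$ everywhere. Appending $\sigma W^{1/2}x$ to the residual gives
$$x_{k+1}=x_k-\alpha_k\left(J(x_k)^TJ(x_k)+\sigma^2W\right)^{-1}\nabla f_W(x_k).\tag{GN}$$
Cortild and Cartis take $\alpha_k=\mu_\sigma/L_\sigma$. The count $\mathbb K^\varepsilon_{\rm GN}$ uses relative accuracy, as in Section 3.1. The following result, proved in Appendix A.5, allows the step-sizes to depend on $W$ and on the iterates.

**Proposition 3.7 (Hard Instance for (GN)).** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge13$, $\kappa,\kappa_J\ge C$ and $\varepsilon\in(0,1/4]$. There is $(r,x_0)\in\mathcal G$ such that, for every $W\in\mathcal W$ and all step-sizes $0\le\alpha_k\le c_0\bar\gamma^2/L$, reaching relative accuracy $\varepsilon$ at iteration $K$ requires*
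$$\sum_{k<K}\alpha_k\ge c\,\kappa\kappa_J\log\frac1\varepsilon .$$

**Theorem 3.8 (Smoothed Complexity of (GN)).** *Let $\kappa,\kappa_J\ge C$ and $\varepsilon\in(0,1/4]$. For $\alpha_k=\mu_\sigma/L_\sigma$ and large $n$,*
$$\sup_{(r,x_0)\in\mathcal G}\mathbb E_W[\mathbb K^\varepsilon_{\rm GN}(f_W)]=\Theta_d\left(\kappa^2\kappa_J\log\frac1\varepsilon\right).$$
*For any rule with $\alpha_k\in[0,1]$, the supremum is at least $c\min\{\kappa,\kappa_J\}\kappa_J\log(1/\varepsilon)$. Both lower bounds hold with absolute constants for all $m\ge n\ge13$.*

*Proof.* The upper bound is the result of Cortild and Cartis (2026, Section 3.10). On $\mathcal W$, their step-size is at most $16/\kappa\le c_0\bar\gamma^2/L$, so Proposition 3.7 and Lemma 2.1 give the matching lower bound. For the second claim, apply the proposition with $\min\{L,c_0\bar\gamma^2\}$ in place of $L$. This makes every $\alpha_k\in[0,1]$ admissible. ∎

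**Discussion.** Unit steps and Armijo backtracking from $1$ thus need at least order $\sigma^{-4}$ iterations, so the gap to Gradient Descent does not come only from the cautious fixed step. Our residual depends on $\varepsilon$, is nonzero at the minimizer, and has a rapidly varying Jacobian. The class permits all of this, and we make no claim for narrower classes.

## 4 Conclusion

Of the three extra condition-number factors in the radially monotone bounds of Cortild and Cartis, the one for Gradient Descent reduces to at most a logarithm. The factors for Cubic Regularized Newton and Gauss–Newton are necessary as $\sigma\to0$. For the cubic method, Theorem 3.5 also gives the exact improvement available in the other parameter ranges.

**Outlook.** We have not optimized the constants or the dimension $13$. It remains open whether an adaptive cubic weight can beat $\sigma^{-3}$. For Gauss–Newton, we leave open the exact order under a line search and the effect of a Lipschitz bound on the Jacobian.

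## A Proofs

### A.1 Proof of Lemma 2.2

We use a rescaled form of Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4). Let $p\in\{2,3\}$, $M,\varrho>0$, and let $E\subset\mathbb R^{12}$ be closed. Suppose polynomials $(P_a)_{a\in E}$ of degree less than $p$ satisfy
$$\|\nabla^jP_a(a)\|\le M\varrho^{p-j},\qquad\|\nabla^j(P_a-P_b)(b)\|\le M\|a-b\|^{p-j}\qquad(a,b\in E,\ j<p).\tag{6}$$
Then some $g\in C^{p-1}(\mathbb R^{12})$ has Taylor polynomial $P_a$ at each $a\in E$ and satisfies $\|\nabla^jg\|_\infty\le CM\varrho^{p-j}$ for $j\le p$.

**The Curve.** Let $\omega(\delta)=\max\{\delta^{1/3},(\delta/\Lambda)^{1/2}\}$, so that $4\le\omega(64\delta)/\omega(\delta)\le8$. With $j_0=\lceil\log_2(\Lambda R^2)\rceil$ and the standard basis $\mathbf e_0,\dots,\mathbf e_5$ of $\mathbb C^6=\mathbb R^{12}$, put
$$\Gamma_0(s)=\sum_{j=0}^{j_0}\omega(2^j)\,e^{is/2^j}\,\mathbf e_{j\bmod6}.$$
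This curve has period $2\pi2^{j_0}$ and norm at most $CR$. Its first three derivatives are bounded by $\sum_j2^{-j/2}$.

For $\delta=|s-s'|\le\pi2^{j_0}$, let $k\ge0$ be minimal with $\theta=\delta/2^k\le\pi$. Consider coordinate $k\bmod6$ of $(\Gamma_0(s)-\Gamma_0(s'))/\omega(2^k)$. The term $j=k$ has modulus $2\sin(\theta/2)$. The terms $j>k$ total at most $\theta/7$, and the terms $j<k$ at most $2/3$.

If $k\ge1$, then $\theta>\pi/2$, and the coordinate has modulus at least $\sqrt2-\pi/7-2/3>1/4$. If $k=0$, there are no terms $j<k$, and the modulus is at least $(2/\pi-1/7)\delta$. Therefore
$$\|\Gamma_0(s)-\Gamma_0(s')\|\ge c\min\{\delta,\omega(\delta)\}.\tag{7}$$
In particular, the speed lies in $[c,C]$. Let $\Gamma$ be the arc-length parametrization and $2\pi N$ its period. Then $N\asymp\Lambda R^2$, the first three derivatives of $\Gamma$ are bounded, and (7) holds for $\Gamma$ whenever $\delta\le\pi N$.

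**The Jets.** Define
$$F_0(s)=N\varphi(s/N),\qquad F_1(s)=\varphi'(s/N)\Gamma'(s),\qquad F_2=F_1'\Gamma'^T+\Gamma'F_1'^T-(F_1'^T\Gamma')\Gamma'\Gamma'^T .$$
Then $F_0'=F_1^T\Gamma'$ and $F_1'=F_2\Gamma'$, while $F_1,F_2,F_2'$ are bounded. For $a=\Gamma(s)$, let $P_a$ be the quadratic with value $F_0(s)$, gradient $F_1(s)$ and Hessian $F_2(s)$ at $a$.

Let $b=\Gamma(s')$ with $\delta=|s-s'|\le\pi N$. If $\delta\le1$, the bound on $F_2'$ and two integrations along the curve give
$$\|\nabla^j(P_a-P_b)(b)\|\le C\delta^{3-j}\le C\|a-b\|^{3-j}\qquad(j=2,1,0).$$
If $\delta\ge1$, then (7) gives $\|a-b\|\ge c$ and
$$|F_0(s)-F_0(s')|\le C\delta\le C\min\{\|a-b\|^3,\ \Lambda\|a-b\|^2\}.$$
Since $F_1$ and $F_2$ are bounded, the $P_a$ satisfy the second condition of (6) with $p=3$ and $M=C$. Their affine parts satisfy both conditions with $p=2$, $M=C\Lambda$ and $\varrho=R$.

**The Extension.** Extend the affine parts to $g_1$, so that $\|\nabla^jg_1\|_\infty\le C\Lambda R^{2-j}$ for $j\le2$. Let $g_2$ be its convolution with an even mollifier of radius $\Lambda$. It obeys the same bounds, and also
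$$\|\nabla^3g_2\|_\infty\le C,\qquad\|\nabla^j(g_1-g_2)\|_\infty\le C\Lambda^{3-j}\quad(j=0,1).$$
Subtract from $P_a$ the quadratic Taylor polynomial of $g_2$ at $a$. The differences satisfy (6) with $p=3$, $M=C$ and $\varrho=\Lambda$. They extend to $g_3$ with $\|\nabla^jg_3\|_\infty\le C\Lambda^{3-j}$ for $j\le3$. As $\Lambda\le R$, the function $g_\varphi=g_2+g_3$ has all the required properties. ∎

### A.2 Proof of Theorem 3.2

Normalize $\mu=L_H=1$. Write $r_k=\|x_k\|$, $a_k=\|s_k\|$ and $e_k=h(x_k)-h(0)$. Lemmas 3 and 4 of Nesterov and Polyak (2006) give
$$e_k-e_{k+1}\ge\tfrac1{12}a_k^3,\qquad\|\nabla h(x_{k+1})\|\le a_k^2,\qquad h(x_{k+1})\le\min_y\left\{h(y)+\tfrac13\|y-x_k\|^3\right\}.$$
Using (2) in the second inequality and $y=0$ in the third yields
$$r_{k+1}\le a_k^2,\qquad e_{k+1}\le r_k^3/3.\tag{8}$$

**Slow Phase.** Let $E=2^j$ with $0\le j\le\lceil\log_2A\rceil$. Suppose $e_k\in(E/2,E]$ for $k_0\le k\le k_0+\nu$, where $\nu\ge1$. These iterates satisfy $E/\kappa\le r_k^2\le2E$ by (3), and the $\nu$ steps between them satisfy $\sum a_k^3\le6E$.

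By (8), all but the last step have $a_k^6\ge r_{k+1}^3\ge3e_{k+2}\ge E$. All steps have $a_k^4\ge r_{k+1}^2\ge E/\kappa$. Thus
$$\nu\le1+6E^{1/2},\qquad\nu\le6\kappa^{3/4}E^{1/4}.\tag{9}$$
For a third estimate, (2) and (4) give $\frac{a_k}2x_k^Ts_k\le-r_k^2+\kappa r_ka_k$. Hence
$$\log\frac{r_{k+1}^2}{r_k^2}\le\frac{2x_k^Ts_k+a_k^2}{r_k^2}\le-\frac4{a_k}+\frac{4\kappa^{3/2}}{E^{1/2}}+\frac{\kappa a_k^2}E .$$
Set $\bar a=(6E/\nu)^{1/3}$. The power mean inequality gives $\sum a_k^{-1}\ge\nu/\bar a$ and $\sum a_k^2\le\nu\bar a^2$. Summing over the steps,
$$\frac{4\nu}{\bar a}\le\log(2\kappa)+\frac{4\nu\kappa^{3/2}}{E^{1/2}}+\frac{\nu\kappa\bar a^2}E .$$
One term on the right is at least $\nu/\bar a$. The three cases give
$$\nu\le C\left(E^{1/4}\log^{3/4}(2\kappa)+\kappa^{9/2}E^{-1/2}+\kappa\right).\tag{10}$$

Summing (9) over the dyadic values of $E$ gives the first two terms of $\Psi$. For the third, use the second bound in (9) when $E\le\kappa^5$. When $E>\kappa^5$, use (10) and $\kappa\le E^{1/4}$. The geometric sums total at most $C(\kappa^2+A^{1/4}\log^{3/4}(2\kappa))$. Steps between different dyadic ranges add $\mathcal O(\log(2A))$. Thus $e_k\le1/2$ after $C\Psi(A,\kappa)$ iterations.

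**Fast Phase.** By (3) and (8), $e_{k+1}\le(2e_k)^{3/2}/3\le e_k^{3/2}$. Another $C\log\log(1/\hat\varepsilon)$ iterations therefore suffice. ∎

### A.3 Proof of Proposition 3.3

Let $\eta>0$ be a sufficiently small absolute constant, and put $\ell=\eta^{-2}$ and $T=\ell^2R$. In this proof, $c$, $C$ and $\mathcal O(\cdot)$ do not depend on $\eta$. Normalize $L_H=2$ and $\sigma^2=1/(\ell T)$.

**The Path.** Apply Lemma 2.2 with a fixed $\varphi$ satisfying $\varphi(\theta)=-\theta$ on $[0,\pi]$. Let $K=\lfloor\pi N\ell\rfloor\ge\Lambda R^2$. For $0\le k\le K$, set
$$z_k=\ell\,\Gamma(k/\ell),\qquad u_k=\Gamma'(k/\ell),\qquad g(z)=\ell\,g_\varphi(z/\ell)+\text{const},$$
with the constant chosen so that $\Lambda R^2\le g\le C\ell\Lambda R^2$. Then $z_{k+1}=z_k+u_k+\mathcal O(1/\ell)$. Within distance $1$ of $z_k$,
$$\nabla g=-u_k+\mathcal O(1/\ell),\qquad\nabla^2g=\mathcal O(1/\ell).\tag{11}$$
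The $z_k$ are $8\rho$-separated for some absolute $\rho\in(0,1/32]$ independent of $\eta$.

**The Function.** Fix a smooth $\beta:\mathbb R^{12}\to[0,1]$ equal to $1$ on $\|\zeta\|\le2\rho$ and to $0$ on $\|\zeta\|\ge3\rho$. Fix a smooth nondecreasing $\psi:\mathbb R\to[-3\rho,3\rho]$ with compactly supported derivative and $\psi(v)=v$ for $|v|\le2\rho$. Define
$$Q_k(v,\zeta)=\tfrac12v^2+\tfrac12\|\zeta-u_k\|^2-\tfrac14v\,u_k^T(\zeta-u_k),$$
$$F(v,z)=g(z)+\eta\sum_{k=0}^K\beta(z-z_k)\,Q_k(\psi(v),z-z_k).$$
The Hessian $S_k$ of $Q_k$ satisfies $\|S_k-I\|=1/4$, and $Q_k\ge0$. For $|v|,\|\zeta\|\le3\rho$, we have $\partial_vQ_k=v+\frac14(1-u_k^T\zeta)>0$. Hence $F\ge\Lambda R^2$, and $F$ is nondecreasing in $v$. The summands have disjoint supports, so
$$\|\nabla^jF\|_\infty\le C(\ell^{1-j}\Lambda R^{2-j}+\eta)\quad(j\le2),\qquad\|\nabla^3F\|_\infty\le C\eta .$$

Let $\chi_1$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $\chi:\mathbb R^{12}\to[0,1]$ be smooth, supported in the open unit ball, and equal to $1$ on the ball of radius $1/2$. For $x=(t,y,y')\in\mathbb R\times\mathbb R^{12}\times\mathbb R^{n-13}$, put
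$$f(x)=\chi_1(t/T)\,\chi(y/t)\,F(t-T,\ Ty/t)+\tfrac\eta2\|y'\|^2,$$
where the first term is $0$ for $t\le T/4$. Along a ray with $t>0$, the ratio $y/t$ is constant, so all three factors are nonnegative and nondecreasing. Thus $f$ is radially monotone, and $f(0)=0$.

On $\{t\ge T/4,\ \|y\|\le t\}$, the $j$-th derivative of $\Pi(t,y)=(t-T,Ty/t)$ is $\mathcal O(T^{1-j})$, and those of the cutoffs are $\mathcal O(T^{-j})$, for $1\le j\le3$. The chain and product rules give
$$\|\nabla^pf\|_\infty\le\eta+C\sum_{j\le p}T^{j-p}\|\nabla^jF\|_\infty\qquad(p=2,3).$$
Since $\Lambda\le R$, it follows that $\|\nabla^2f\|_\infty\le C\Lambda$ and $\|\nabla^3f\|_\infty\le C\eta\le2$.

Let $p_k=(T,z_k,0)$ and $x_0=p_0$. Then $\|x_0\|\le2T$ and $f(x_0)\le C\ell\Lambda R^2$. The three stated bounds hold with $C_0=C\ell^{10}$.

**The Iterates.** We show by induction that $\|x_k-p_k\|\le\rho$ for $k\le K$. Suppose this holds for some $k<K$, and write
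$$\xi=x_k-p_k,\qquad u=(0,u_k,0),\qquad S=\operatorname{diag}(S_k,I).$$
Since $\|z_k\|\le CT/\ell$, both cutoffs equal $1$ within distance $1$ of $p_k$. There the Jacobian of $\Pi$ is $I+\mathcal O(1/\ell)$ and its second derivative is $\mathcal O(1/\ell)$. In particular, $\Pi$ maps the first $13$ coordinates of $x_k$ into the open $2\rho$-ball about $(0,z_k)$, where $F(v,z)=g(z)+\eta Q_k(v,z-z_k)$.

For $W\in\mathcal W$, both $\sigma^2Wx_k$ and $\sigma^2W$ are $\mathcal O(1/\ell)$. Together with (11), this gives
$$\nabla f_W(x_k)=-u+\eta S(\xi-u)+\mathcal O(\eta^2),\qquad\nabla^2f_W(x_k)=\eta S+\mathcal O(\eta^2).$$
Equation (4) first yields $\|s_k\|\le C$. With $q=s_k-u$, it then becomes
$$\|s_k\|s_k-u=-\eta S(\xi+q)+\mathcal O(\eta^2).\tag{12}$$
Because $\|u\|=1$,
$$(\|s_k\|s_k-u)^Tq=\tfrac12(\|s_k\|+1)\left(\|q\|^2+(\|s_k\|-1)^2\right)\ge\tfrac12\|q\|^2,$$
so $q=\mathcal O(\eta)$. The left side of (12) is $(I+uu^T)q+\mathcal O(\|q\|^2)$. Hence
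$$q=-\eta PS\xi+\mathcal O(\eta^2),\qquad P=(I+uu^T)^{-1}.$$
From $\frac12I\preceq P\preceq I$ and $\|S-I\|=1/4$, we get $\xi^TPS\xi\ge\frac14\|\xi\|^2$. Therefore, for small $\eta$,
$$\|x_{k+1}-p_{k+1}\|\le\|(I-\eta PS)\xi\|+C\eta^2\le(1-\eta/4)\rho+C\eta^2\le\rho .$$
This completes the induction. For all $k\le K$, we conclude that $f_W(x_k)\ge\Lambda R^2>\sigma^6\Lambda R^5/L_H^2$. ∎

### A.4 Proof of Proposition 3.4

Let $\delta=\kappa^{-1/100}$, and normalize $\sigma=1$ and $\bar\Delta=\log(1/\delta)$. Then $L_H=(A/\bar\Delta)^{1/2}\ge\kappa^3$ and $\varepsilon<1$. All $o(\cdot)$ terms refer to $\kappa\to\infty$ and are uniform in the other parameters.

**The Function.** For $x=(\rho\cos\theta,\rho\sin\theta,y)$, define
$$u=\frac1{10\rho}-\theta\pmod{2\pi},\qquad S=\frac1{10\rho}-\sin u,\qquad f=\vartheta(S)+500\|y\|^2,$$
taking $u\in(-\pi,\pi]$. Here $\vartheta$ is smooth and nonincreasing, with its first three derivatives bounded by $C$. It is constant below $\delta^{-1/2}/2$, vanishes above $2/\delta$, and equals $1-\log(\delta S)$ on $[\delta^{-1/2},\delta^{-1}]$. We set $\vartheta(S)=0$ at $\rho=0$.

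Since $S$ is nonincreasing in $\rho$, the function $f$ is radially monotone, with $f(0)=0$. Its first term varies only where $c\delta\le\rho\le1$, so the second and third derivatives of $f$ are $\mathcal O(\delta^{-6})=o(\kappa)$. Start at $u=0$, $S=\delta^{-1/2}$, $y=0$. The expected gap is at most $2+\bar\Delta/2$, so $(f,x_0)\in\mathcal F$ for large $\kappa$.

**The Iterates.** Put $U=u/\rho$ and $Y=\|y\|^2/\rho^2$, and let
$$\mathcal R=\{\delta^{-1/2}\le S\le\delta^{-1},\ -30\le U\le0,\ Y\le1\}.$$
On $\mathcal R$, we have $f\ge1$ and $\delta/20\le\rho\le\delta^{1/2}$, and
$$\partial_\rho f=\frac{1-\cos u}{10\rho^2S}=\rho\left(\tfrac12U^2+o(1)\right),\qquad\frac{\partial_\theta f}\rho=-\frac{\cos u}{\rho S}=-10+o(1).$$
At $x\in\mathcal R$, Equation (4) gives $\frac{L_H}2\|s\|^2\le11+2\kappa\|s\|$, so $\|s\|=\mathcal O(L_H^{-1/2})$. It also gives $s=\tau v$, where $\tau>0$ and $v=-\nabla f_W(x)-\nabla^2f_W(x)s$. We have
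$$\|v+\nabla f(x)\|\le16\sqrt2\,\rho+\mathcal O(\kappa^{-1/2})\le23\rho .$$
Thus $\|v\|=10+o(1)$ and $\tau=\mathcal O(L_H^{-1/2})$.

Use a dot for differentiation along $v$. Then $\dot\rho=-\rho(U^2/2+\iota)$ with $|\iota|\le24$, and $\rho\dot\theta=10+o(1)$. Consequently,
$$10\rho^2\dot U=\tfrac12U^2-100+\iota+o(1),\qquad\dot Y\le46-1052\,Y,\qquad\dot S/S=100+o(1).$$
So $\dot U\le-1$ when $U\ge-10$, $\dot U\ge1$ when $U\le-20$, and $\dot Y\le-1$ when $Y\ge1/2$.

Along the step, $u$ changes by $o(1)$, and the first two derivatives of $U$, $Y$ and $\log S$ are $\mathcal O(\delta^{-4})$. Each of these three quantities therefore changes by $\tau$ times its dotted derivative plus $o(\tau)$, which is $o(1)$. The constraints on $U$ and $Y$ persist, while $\log S$ increases by a positive amount of at most $CL_H^{-1/2}$.

To leave $\mathcal R$, the iterates must raise $\log S$ by $\bar\Delta/2$. This takes at least $c\bar\Delta L_H^{1/2}=cA^{1/4}\bar\Delta^{3/4}$ steps. ∎

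### A.5 Proof of Proposition 3.7

We construct an objective with a slowly descending spiral, then a metric that makes the spiral attracting, and finally a residual that induces this metric.

**The Objective.** Let $R\ge1$, to be chosen below. Apply Lemma 2.2 with $\Lambda=1$, so that $N\asymp R^2$, and set
$$w_0=(g_{\cos}+ig_{\sin})/N,\qquad w=2w_0/(1+|w_0|^2).$$
Then $|w|\le1$ and $\|\nabla^jw\|_\infty\le CR^{-j}$ for $j\le2$. On the curve, $w(\Gamma(s))=e^{is/N}$ and $\|\nabla w(\Gamma(s))\|\le C/N$.

Choose $T\asymp R$ with $\|\Gamma\|\le T/4$. With the coordinates and the cutoff $\chi$ of Appendix A.3, define
$$\Phi_0(x)=\chi(y/t)\,t^2\exp\left(-2\operatorname{Im}\left[t^iw(Ty/t)\right]\right)\quad\text{for }t>0,$$
and $\Phi_0=0$ otherwise. This function is radially monotone, because for $t>0$
$$x^T\nabla\Phi_0(x)=2\Phi_0(x)\left(1-\operatorname{Re}\left[t^iw(Ty/t)\right]\right)\ge0.\tag{13}$$
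For $t>0$, we have $\|\nabla^j\Phi_0\|\le Ct^{2-j}$ for $j\le2$, so $\nabla\Phi_0$ is $C$-Lipschitz on $\mathbb R^n$. Nonnegativity then gives $\|\nabla\Phi_0\|^2\le C\Phi_0$.

Compose $\Phi_0$ with a fixed smooth nondecreasing function that is the identity on $[0,2]$ and constant on $[3,\infty)$. The result $\Phi$ is radially monotone. Its gradient is bounded and $C_1$-Lipschitz, with $C_1$ absolute.

For $s\ge0$, let $t=e^{-s/N}$ and $X(s)=t\,(1,\Gamma(s)/T,0)$. Along $X$, we have $t^iw=1$. In the coordinates $(t,z)$, where $z=Ty/t$, the $t$-derivative of $\Phi$ vanishes there by (13), and the $z$-derivative is $\mathcal O(t^2/N)$. The Jacobian of $z$ is $\mathcal O(R/t)$. Hence
$$\Phi(X(s))=t^2,\qquad\|X(s)\|\le2t,\qquad\|X'(s)\|+\|X''(s)\|+\|\nabla\Phi(X(s))\|\le Ct/R.\tag{14}$$

**The Metric.** Let $\rho>0$ be a sufficiently small absolute constant. Until the last line of the proof, other constants do not depend on it. Where $0<\Phi(x)\le1$, define
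$$s(x)=-\tfrac N2\log\Phi(x),\qquad\nu=\frac{\sqrt{\Phi(x)}}R,\qquad\xi=x-X(s(x)),\qquad v=X'(s(x))-\rho^{-1/2}\xi .$$
Consider the compact tube $\mathcal T=\{x:\varepsilon\le\Phi(x)\le1,\ \|\xi\|\le\rho\nu\}$.

Since $\Phi(x)=\Phi(X(s(x)))$, smoothness gives $\nabla\Phi(x)^T\xi=\mathcal O(\|\xi\|^2)$. Differentiating the first identity of (14) gives $\nabla\Phi(X)^TX'=-2\Phi(X)/N$. As $\Phi/N\asymp\nu^2$, on $\mathcal T$ we obtain
$$\|v\|+\|\nabla\Phi\|\le C\nu,\qquad\nabla\Phi^Tv=-\frac{2\Phi}N(1+\mathcal O(\rho)).\tag{15}$$
The BFGS update of the identity,
$$B(x)=I-\frac{vv^T}{\|v\|^2}-\frac{\nabla\Phi\,\nabla\Phi^T}{\nabla\Phi^Tv},$$
is continuous on $\mathcal T$ and satisfies $Bv=-\nabla\Phi$. By (15), it is positive semidefinite and bounded. At most two of its eigenvalues differ from $1$, and its determinant is $-\nabla\Phi^Tv/\|v\|^2\ge c$. Thus $cI\preceq B\preceq C_2I$, with $C_2$ absolute.

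Now set
$$\lambda=L/C_1,\qquad\beta=\bar\gamma^2/(C_2+1),\qquad R=\rho\lambda/\sigma^2 .$$
For sufficiently large $\kappa$ and $\kappa_J$, we have $\sigma^2\le\rho\min\{\lambda,\beta\}$, and in particular $R\ge1$.

**The Residual.** We use the oscillating coordinates of Nash (1954). Choose finitely many points $a_i\in\mathcal T$ and smooth compactly supported $\chi_i$ such that $\sum_i\chi_i^2\le1$, with equality on $\mathcal T$, and $\|B-B(a_i)\|\le\rho/2$ on $\mathcal T\cap\operatorname{supp}\chi_i$. Write $\beta B(a_i)=\sum_{j=1}^nb_{ij}b_{ij}^T$. Let $r$ have the components
$$\tau\chi_i(x)\cos\frac{b_{ij}^Tx}\tau,\qquad\tau\chi_i(x)\sin\frac{b_{ij}^Tx}\tau,\qquad r_0=\Big(2\lambda\Phi+M-n\tau^2\sum_i\chi_i^2\Big)^{1/2}.$$
Then $f=\frac12\|r\|^2=\lambda\Phi+M/2$ is radially monotone and $L$-smooth, and
$$J^TJ=\beta\sum_i\chi_i^2B(a_i)+n\tau^2\sum_i\nabla\chi_i\nabla\chi_i^T+\nabla r_0\nabla r_0^T .$$
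Since $\nabla\Phi$ is bounded, taking $\tau$ small and $M$ large makes the last two terms total at most $\rho\beta/2$ in norm everywhere. Thus $J^TJ\preceq\bar\gamma^2I$ on $\mathbb R^n$, and $\|J^TJ-\beta B\|\le\rho\beta$ on $\mathcal T$. Start at $x_0=X(0)\in\mathcal T$.

**The Iterates.** Let $x\in\mathcal T$ and $W\in\mathcal W$. Since $\|x\|\le3R\nu$,
$$\nabla f_W(x)=\lambda\left(\nabla\Phi(x)+\mathcal O(\rho\nu)\right),\qquad J^TJ+\sigma^2W=\beta\left(B+\mathcal O(\rho)\right).$$
A step of size $\alpha$ therefore leads to $x_+=x+\theta(v+\mathcal O(\rho\nu))$, where $\theta=\alpha\lambda/\beta$. Choose $c_0=\rho C_1/(C_2+1)$, so that $\theta\le\rho$. By (15) and smoothness,
$$\Phi(x_+)=\Phi(x)\left(1-\tfrac{2\theta}N(1+\mathcal O(\rho))\right),\qquad s(x_+)-s(x)=\theta(1+\mathcal O(\rho))\in[0,2\theta].$$
By (14), $X(s(x_+))=X(s(x))+\theta X'(s(x))+\mathcal O(\theta\rho\nu)$. Consequently,
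$$\xi_+=(1-\theta\rho^{-1/2})\xi+\mathcal O(\theta\rho\nu),\qquad\nu_+\ge(1-C\theta)\nu .$$
For small $\rho$, these imply $\|\xi_+\|\le\rho\nu_+$. The iterates thus remain in $\mathcal T$ as long as $\Phi\ge\varepsilon$.

The initial gap is at most $\lambda+32\sigma^2\le2\lambda$, while the gap at any $x$ is at least $\lambda\Phi(x)$. Relative accuracy $\varepsilon$ therefore requires $\Phi\le2\varepsilon$. At the first iterate with $\Phi\le2\varepsilon$, we have $s\ge\frac N2\log\frac1{2\varepsilon}\ge\frac N4\log\frac1\varepsilon$. Each preceding step raised $s$ by at most $2\alpha_k\lambda/\beta$. Hence
$$\sum_{k<K}\alpha_k\ge\frac{\beta N}{8\lambda}\log\frac1\varepsilon\ge c\,\kappa\kappa_J\log\frac1\varepsilon .\qquad∎$$
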